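# Convergence time of distributed convex feasibility algorithms: diameter-only bounds and the role of one extra scalar

Claude

*Autonomous unpublished manuscript*

Dear editor,

In a distributed convex feasibility problem (CFP), each agent knows a few convex constraints, and the network must agree on a point that satisfies all of them. In [1], averaging was combined with projection over balanced digraphs, and a continuous-time counterpart was analyzed in [2]. Linear equations were treated in [3] and paracontractions in [4]. In [5], Lu, Jing and Wang handled sets and inequalities together. Their agents are memoryless, in that they store only their current estimates, yet they converge from any initial state, without diminishing steps, on any strongly connected digraph. How long this takes was not addressed. Known rates for such schemes, such as those in [6], deteriorate with the number $n$ of agents, exponentially so on unbalanced graphs.

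More is known about consensus without constraints. In [7], smooth memoryless averaging was shown to need order $n^2$ rounds on a path. In [8, 9], linear time was obtained from extra memory and knowledge of a bound on $n$. Closest to this letter is [10], where the scalar midpoint rule was shown to need $O(D^2\log(1/\varepsilon))$ sweeps on an undirected graph of diameter $D$. That proof uses the order of the real line. The vector analogue, which moves toward the center of a smallest enclosing ball, goes back to [11], and this center is not even a Lipschitz function of the points [12]. Running times are known for robots with limited visibility [13], and one-round contraction factors were found in [14, 15]. We know of no dimension-free bound for this rule in terms of the diameter of a general graph, even without constraints.

This letter asks how long the agents need to reach accuracy $\varepsilon$ from within distance $R$ of a solution, and how much they must remember. For feasible problems with 1-Lipschitz inequalities, we prove the following.

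- On every fixed connected undirected graph, a memoryless rule needs time $O(D^2R^2/\varepsilon^2)$. The constant does not depend on the number of agents, their degrees or the dimension.
- On digraphs, memoryless agents can need time exponential in $n$. This holds for every time-invariant rule of bounded gain that uses relative information, is continuous and scale-invariant, steers toward what the agent sees, and is not told which neighbor supplies which input.
- One extra scalar per agent restores the bound $O(D^2R^2/\varepsilon^2)$, in discrete time, on every strongly connected digraph.
- The order $D^2R^2/\varepsilon^2$ is optimal among deterministic, anonymous, coordinate-free rules that do not extrapolate, however many scalars they store.

Imbalance is thus harmless for convergence, as [5] shows, but it carries an exponential cost in time. No nonlinearity of the above kind removes this cost, and a single scalar does.

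For a closed convex set $\Omega\subset\mathbb R^m$, we write $P_\Omega$ for the Euclidean projection and $\|x\|_\Omega=\|x-P_\Omega(x)\|$. For a convex function $g$, we write $g^+=\max\{g,0\}$, and $\nabla g(x)$ is any subgradient. The set $N_i$ consists of the other agents whose states agent $i$ receives.

Let $n\ge2$ agents have states $x_i\in\mathbb R^m$ and dynamics

$$\dot x_i(t)=u_i(t) \tag{1}$$

or

$$x_i(t+1)=x_i(t)+u_i(t). \tag{2}$$

Agent $i$ knows a closed convex set $X_i$ and a convex function $g_i:\mathbb R^m\to\mathbb R$. The agents seek a common point of

$$X^*=\{y:\ y\in X_i,\ g_i(y)\le0,\ i=1,\dots,n\}. \tag{3}$$

**Assumption 1.** The set $X^*$ contains a point $z$, and every $g_i$ is 1-Lipschitz.

Any Lipschitz inequality can be normalized in this way by its owner. Put $R=\max_i\|x_i(0)-z\|$. The error of a configuration $x=(x_1,\dots,x_n)$ is

$$E(x)=\max_{i,j}\max\big\{\|x_i-x_j\|,\ \|x_i\|_{X_j},\ g_j^+(x_i)\big\}. \tag{4}$$

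It compares every agent with every other agent and with every constraint in the network.

For undirected graphs, agent $i$ forms the functions

$$\begin{cases}q_{ij}(y)=\|y-x_j\|^2,\quad j\in N_i,\\ q_{iX}(y)=\|y-(2P_{X_i}(x_i)-x_i)\|^2,\\ q_{ig}(y)=\|y-x_i\|^2+4g_i^+(x_i)\,g_i^+(y),\end{cases} \tag{5}$$

and computes the unique minimizer $c_i$ of their maximum. When $g_i(x_i)\le0$, this is the center of the smallest ball containing the agent, its neighbors and its reflection through $X_i$. Reflections also appear in the centralized method of [16], which uses an equidistant point instead.

Computing $c_i$ is a local problem, but it involves $g_i$ itself, whereas [5] uses one subgradient. If $g_i$ is differentiable and $(g_i^+)^2$ has a 2-Lipschitz gradient, as for affine $g_i$, then $g_i^+(y)$ in (5) may be replaced by $g_i(x_i)+\langle\nabla g_i(x_i),y-x_i\rangle$.

**Theorem 1.** Let Assumption 1 hold, and let the graph be fixed, undirected and connected, with diameter $D$. System (1) with $u_i=c_i-x_i$ has a solution on $[0,\infty)$ from every initial state. Along every solution, all states converge to one point of $X^*$, and for $t>0$,

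$$\max_{i,\ j\in N_i}\|x_i(t)-x_j(t)\|\le R\sqrt{2/t},\qquad E(x(t))\le\big(D+\tfrac12\big)R\sqrt{2/t}. \tag{6}$$

**Theorem 2.** Under the same hypotheses, all states of system (2) with $u_i=(c_i-x_i)/2$ converge to one point of $X^*$, and (6) holds for every $t\ge1$.

For digraphs, consider the ladder network on $n\ge3$ agents,

$$N_1=\{n\},\qquad N_k=\{k-1,n\}\quad(1<k<n),\qquad N_n=\{n-1\}.$$

It is strongly connected with diameter $n-1$, and it is a classical example of slow hitting for random walks. Take $X_1=\{0\}$, $X_i=\mathbb R^m$ for $i>1$, and all $g_i\equiv0$. On this instance, a memoryless time-invariant rule based on relative information has the form

$$u_1=F_1(-x_1,\ x_n-x_1),\quad u_k=F_k(x_{k-1}-x_k,\ x_n-x_k),\quad u_n=F_n(x_{n-1}-x_n). \tag{7}$$

Call the rule *admissible* if each $F_i$ is continuous and positively homogeneous of degree one, and its value is a nonnegative combination of its arguments. The functions may be nonsmooth, may differ between agents and may depend on $n$.

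Let $\theta=\max_{\|a\|=1}\|F_n(a)\|$ be the gain of agent $n$. In discrete time, $\theta\le1$ unless this agent overshoots its only neighbor. Agents are not told which neighbor is which, so we allow two *wirings*: the arguments of $F_2,\dots,F_{n-1}$ arrive either all in the order shown or all in the reverse order.

**Theorem 3.** For every admissible rule on the ladder instance and every $R>0$, there are a wiring and an initial state with $\max_i\|x_i(0)\|=R$ such that

$$E(x(t))\ge R/2\quad\text{whenever}\quad\theta t\le2^{n-3}.$$

This holds for system (2) and for at least one solution of system (1).

The constraint matters here. For $m=1$, moving to the largest value in sight is admissible and reaches unconstrained consensus in $D$ rounds.

To overcome Theorem 3, let agent $i$ also keep and transmit a real number $w_i$. Define

$$S_i(y)=y-\frac{g_i(y)}{\|\nabla g_i(y)\|^2}\nabla g_i(y)\quad\text{if }g_i(y)>0,$$

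and $S_i(y)=y$ otherwise. In round $t$, the agent forms a list $L_i(t)$ consisting of

- the pairs $(x_j,w_j)$ for $j\in N_i(t)\cup\{i\}$;
- the pairs $(p,\ w_i+\|p-x_i\|^2)$ for $p=P_{X_i}(x_i)$ and $p=S_i(x_i)$.

It then sets

$$w_i(t+1)=\min_y\max_{(p,\omega)\in L_i(t)}\big(\omega+\|y-p\|^2\big),\qquad x_i(t+1)=\text{the minimizer}. \tag{8}$$

This step is the optimal averaging of quadratics from [17], and a monotone scalar also drives the cutting-plane consensus method of [18]. Algorithm (8) uses one projection and one subgradient per round, needs only the differences $x_j-x_i$ and $w_j-w_i$, and has no parameters.

The graph may now switch. Let $D$ be an integer such that, for all $t,j,i$, there is a chain $j=k_0,\dots,k_D=i$ with $k_s\in N_{k_{s+1}}(t+s)\cup\{k_{s+1}\}$. For a fixed strongly connected digraph, its diameter will do. If the union of any $B$ consecutive graphs is strongly connected, $D=(n-1)B$ will do. Arbitrary $w_i(0)$ are allowed, with

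$$R^2=\max_i\big(w_i(0)+\|x_i(0)-z\|^2\big)-\min_iw_i(0).$$

This agrees with the earlier $R$ when the $w_i(0)$ are equal.

**Theorem 4.** Let Assumption 1 hold, and let such a $D$ exist. Under (8), all states $x_i(t)$ converge to one point of $X^*$, and

$$\sum_{t\ge0}E(x(t))^2\le18D^2R^2. \tag{9}$$

Hence the error exceeds $\varepsilon$ in at most $18D^2R^2/\varepsilon^2$ rounds of the entire run. The average of $x(0),\dots,x(t-1)$ has error at most $DR\sqrt{18/t}$.

**Corollary 1.** In the setting of Theorem 1, 2 or 4, suppose also that

$$\|y\|_{X^*}\le\kappa\max_j\max\{\|y\|_{X_j},\ g_j^+(y)\}\quad\text{whenever }\|y-z\|\le R. \tag{10}$$

Then the limit $x^*$ satisfies $\|x_i(t)-x^*\|\le2R\cdot2^{-\lfloor t/T\rfloor}$, where $T=\lceil80(1+\kappa)^2D^2\rceil$.

For the matching lower bound, take all $g_i\equiv0$. Call a deterministic discrete-time algorithm *symmetric and non-extrapolating* if it has the following properties.

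- Each agent holds $x_i$ and auxiliary data $w_i$ of any size, with all $w_i(0)$ equal.
- All agents apply the same map to $X_i$, to $(x_i,w_i)$ and to the unordered collection of their neighbors' pairs. The map may depend on $t$ and $n$ and may be discontinuous.
- Applying an isometry to the input set and positions applies it to the new position and leaves the new $w_i$ unchanged.
- The new position lies in the convex hull of the points $x_j$ and $2P_{X_i}(x_j)-x_j$, for $j\in N_i\cup\{i\}$.

Both discrete-time algorithms above are of this kind. Methods that use momentum or identifiers are not covered.

**Theorem 5.** Let $D\ge2$ and $0<\varepsilon\le R/8$. On the undirected cycle with $2D$ agents, one can assign a linear equation in $\mathbb R^3$ to each agent, and a common initial point at distance $R$ from the unique solution, so that every symmetric non-extrapolating algorithm satisfies

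$$E(x(t))>\varepsilon\quad\text{and}\quad\|x_i(t)\|_{X^*}>R/2\qquad\text{for all }t\le\frac{D^2R^2}{106\,\varepsilon^2}.$$

The same holds for time averages. The instance satisfies (10) with $\kappa=R/(2\varepsilon)$, so the order $\kappa^2D^2$ of the halving time in Corollary 1 is also optimal in this class.

*Examples.* We compare the new rules, by direct calculation, with the discrete-time algorithm of [5] with unit weights and gain $h$.

(1) Undirected case. Join the centers of two stars with $n/2$ agents each, so that $D=3$. Impose no constraints, and start one star at $1$ and the other at $-1$. The algorithm of [5] requires $h<2/n$, and the sum of the states of the first star falls by at most $2h$ per round. By symmetry, $E\ge1$ for all $t\le n^2/16$. Theorem 2 gives $E<1$ for all $t\ge25$, whatever $n$ is.

(2) Directed case. On the ladder instance, the algorithm of [5] is admissible with $\theta=h<1/2$, and the wiring is irrelevant. For $n=60$, some initial state keeps its error at least $R/2$ for more than $10^{17}$ rounds. From any initial state, algorithm (8) has error at most $R/4$ in all but $1.1\times10^6$ rounds.

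**Supporting information** Appendixes A–D, which follow the references, contain all proofs.

## Appendix A. Proofs of Theorems 1 and 2

The proofs adapt Bernstein's method for parabolic equations, which applies a maximum principle to a quantity of the form $t|\nabla u|^2+Cu^2$.

**Lemma 1.** Let $q_1,\dots,q_p:\mathbb R^m\to\mathbb R$ be such that each $q_k-\|\cdot\|^2$ is convex. Let $c$ minimize $\max_kq_k$, with value $\mu$. Then there is a probability vector $\lambda$ such that

$$\sum_k\lambda_kq_k(y)\ge\mu+\|y-c\|^2\quad\text{for all }y.$$

*Proof.* The subdifferential of the maximum at $c$ is the convex hull of the subdifferentials of the active functions, and it contains zero. Hence $c$ minimizes a convex combination of active functions, with value $\mu$. This combination is 2-strongly convex. ∎

Fix a configuration $x$. Let $\mu_i\ge0$ be the minimum value defining $c_i$, and put

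$$v_i=c_i-x_i,\qquad x^+=x+v/2,\qquad U_i=\|x_i-z\|^2.$$

For each label $k\in N_i\cup\{X,g\}$ of agent $i$, define $e_{ik}=\sqrt{q_{ik}(x_i)}$. Explicitly,

$$e_{ij}=\|x_i-x_j\|,\qquad e_{iX}=2\|x_i\|_{X_i},\qquad e_{ig}=2g_i^+(x_i).$$

Each $e_{ik}^2$ is a convex function of $x$. The *partner* of the label is $k'=k$ if $k\in N_i$, and $k'=i$ otherwise. The symbol $\sum_a$ denotes the sum of the two terms $a=i$ and $a=k'$, even when they coincide. For $s\ge0$, set

$$\Phi_{ik}(s,x)=s\,e_{ik}^2+U_i+U_{k'},\qquad M(s,x)=\max_{i,k}\Phi_{ik}(s,x).$$

**Lemma 2.** On an undirected graph, the following hold for every agent $i$ and each of its labels $k$:

(a) $e_{ik}(x^+)^2\le\frac12\sum_a\mu_a$;

(b) $e_{ik}(x)^2\le\sum_a(\mu_a+\|v_a\|^2)$;

(c) $(s+1)\mu_i+U_i+\|c_i-z\|^2\le M(s,x)$ for all $s\ge0$;

(d) $\|c_i-z\|^2\le\max_jU_j$.

*Proof.* (a) For $k=j\in N_i$, write

$$x_i^+-x_j^+=\tfrac12(c_i-x_j)+\tfrac12(x_i-c_j).$$

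We have $\|c_i-x_j\|^2\le\mu_i$. Since $i\in N_j$, we also have $\|x_i-c_j\|^2\le\mu_j$, and convexity of the squared norm gives the claim. For $k=X$,

$$e_{iX}(x^+)^2\le4\|x_i^+-P_{X_i}(x_i)\|^2=q_{iX}(c_i)\le\mu_i.$$

For $k=g$, convexity and the Lipschitz bound give

$$e_{ig}(x^+)^2\le\big(g_i^+(x_i)+g_i^+(c_i)\big)^2\le4g_i^+(x_i)g_i^+(c_i)+\|v_i\|^2=q_{ig}(c_i)\le\mu_i.$$

(b) Every label satisfies $q_{ik}(c_i)\ge(e_{ik}-\|v_i\|)^2$. For $k\ne g$ this is the triangle inequality. For $k=g$ it follows from $g_i^+(c_i)\ge g_i^+(x_i)-\|v_i\|$. Hence $e_{ik}\le\sqrt{\mu_i}+\|v_i\|$, and so $e_{ik}^2\le2(\mu_i+\|v_i\|^2)$. The same bound holds with the partner in place of $i$, because $e_{ij}=e_{ji}$. Average the two bounds.

(c), (d) Every label satisfies $q_{ik}(z)\le U_{k'}$. This is an equality for $k\ne X$, while

$$q_{iX}(z)=U_i+4\langle x_i-P_{X_i}(x_i),\ z-P_{X_i}(x_i)\rangle\le U_i.$$

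Lemma 1 at $y=x_i$ and at $y=z$ therefore gives, with the same $\lambda$,

$$\sum_k\lambda_ke_{ik}^2\ge\mu_i,\qquad\sum_k\lambda_kU_{k'}\ge\mu_i+\|c_i-z\|^2.$$

The second inequality implies (d). Together they bound $\sum_k\lambda_k\Phi_{ik}(s,x)$ from below by the left side of (c). ∎

Lemma 2 also holds for the linearized $q_{ig}$ described after (5). In (a), the descent lemma for $(g_i^+)^2$ gives

$$4g_i^+(x_i+v_i/2)^2\le4g_i^+(x_i)^2+4g_i^+(x_i)\langle\nabla g_i(x_i),v_i\rangle+\|v_i\|^2=q_{ig}(c_i).$$

In (b), use $\|\nabla g_i\|\le1$. In (c) and (d), the subgradient inequality gives $q_{ig}(z)\le U_i$.

*Proof of Theorem 2.* One round maps $x$ to $x^+$, and $U_a(x^+)\le\frac12(U_a+\|c_a-z\|^2)$. By (a) and (c),

$$\Phi_{ik}(t+1,x^+)\le\tfrac12\sum_a\big[(t+1)\mu_a+U_a+\|c_a-z\|^2\big]\le M(t,x).$$

Thus $M(t,x(t))\le M(0,x(0))\le2R^2$, so every $e_{ik}$ is at most $\eta=R\sqrt{2/t}$. Any two agents are then within $D\eta$ of each other, and each violates its own constraints by at most $\eta/2$. Since $\|\cdot\|_{X_j}$ and $g_j^+$ are 1-Lipschitz, (6) follows.

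By (d), $\max_i\|x_i(t)-z\|$ is nonincreasing for every $z\in X^*$. The trajectory therefore has a cluster point, which by (6) equals $(x^*,\dots,x^*)$ for some $x^*\in X^*$. Monotonicity with $z=x^*$ gives convergence. ∎

*Proof of Theorem 1.* The function minimized by $c_i$ is jointly continuous in $(x,y)$ and 2-strongly convex in $y$. Hence $c_i$ is continuous in $x$, and Peano's theorem gives local solutions. Along a solution,

$$\dot U_a=2\langle x_a-z,v_a\rangle=\|c_a-z\|^2-U_a-\|v_a\|^2.$$

At almost every time, the derivative of a maximum of finitely many locally Lipschitz functions equals that of any function attaining it. By (d), $\max_aU_a$ is therefore nonincreasing, and solutions extend to $[0,\infty)$.

Since $\dot x=2(x^+-x)$, convexity and (a) give, almost everywhere,

$$\frac{d}{dt}e_{ik}^2\le2\big(e_{ik}(x^+)^2-e_{ik}^2\big)\le\sum_a\mu_a-2e_{ik}^2.$$

Using (c) and then (b),

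$$\begin{aligned}\frac{d}{dt}\Phi_{ik}(t,x(t))&\le e_{ik}^2-2te_{ik}^2+\sum_a\big[t\mu_a+\|c_a-z\|^2-U_a-\|v_a\|^2\big]\\&\le2(M-\Phi_{ik})+e_{ik}^2-\sum_a(\mu_a+\|v_a\|^2)\\&\le2(M-\Phi_{ik}).\end{aligned}$$

So $M(t,x(t))$ is nonincreasing. The bounds and convergence follow as in Theorem 2. ∎

## Appendix B. Proof of Theorem 3

We construct a configuration that the rule merely rescales, by a factor exponentially close to one. By homogeneity, take $R=1$. Each $F_i$ returns a nonnegative combination of its arguments, so we may restrict to a line through the origin, identified with $\mathbb R$. On this line, $F_i\ge0$ when all its arguments are nonnegative, and $F_i\le0$ when all are nonpositive.

*Step 1: choice of orientation.* For $1<k<n$, we have $F_k(-1,0)\le0\le F_k(0,1)$. Hence there is $a_k\in[0,1]$ with

$$F_k(a_k-1,\ a_k)=0. \tag{B1}$$

Since $\prod_ka_k(1-a_k)\le4^{-(n-2)}$, one of $\prod_ka_k$ and $\prod_k(1-a_k)$ is at most $2^{-(n-2)}$.

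Reversing both the wiring and the orientation of the line replaces $F_k(p,q)$ by $-F_k(-q,-p)$, which satisfies (B1) with $1-a_k$ in place of $a_k$. Admissibility and the gain bound are preserved. We may therefore assume that

$$\prod_{k=2}^{n-1}a_k\le2^{-(n-2)}.$$

*Step 2: a nonlinear eigenvector.* Put $a_1=1$. For $s$ in the box $\mathcal B=\prod_{k=1}^{n-1}[0,a_k]$, define

$$d_k=s_1\cdots s_k,\qquad x_k=1-d_k\quad(k<n),\qquad x_n=1.$$

All states lie in $[0,1]$. Let $u_i(s)$ be the inputs (7) at this configuration, and put $\gamma(s)=-u_n(s)=-F_n(-d_{n-1})$. Then

$$0\le\gamma(s)\le\theta d_{n-1}\le\theta\,2^{-(n-2)}. \tag{B2}$$

For $k<n$, consider the continuous function $G_k(s)=u_k(s)+\gamma(s)x_k$. Its signs on the faces of the box are as follows.

- If $s_k=0$, then $d_{n-1}=0$, so $\gamma=0$. Also $x_k=1$, so all arguments of $F_k$ are nonpositive. Thus $G_k\le0$.
- If $k>1$ and $s_k=a_k$, the arguments of $F_k$ are $d_{k-1}(a_k-1,\ a_k)$. By (B1) and homogeneity, $u_k=0$. Thus $G_k\ge0$.
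- If $s_1=1$, then $x_1=0$ and $G_1=F_1(0,1)\ge0$.

As in the Poincaré–Miranda theorem, these signs force a common zero. Indeed, Brouwer's theorem gives a fixed point of $s\mapsto P_{\mathcal B}(s-G(s))$. At that point, $G_k>0$ would require $s_k=0$, and $G_k<0$ would require $s_k=a_k$. Both are excluded.

We have thus found a configuration with $u_i=-\gamma x_i$ for every $i$, including $i=n$.

*Step 3: the trajectory.* Start from this configuration. By homogeneity, $e^{-\gamma t}x(0)$ solves (1), and $(1-\gamma)^tx(0)$ solves (2) provided $\gamma\le1$.

If $\theta t\le2^{n-3}$, then (B2) gives $\gamma t\le1/2$. For an integer $t\ge1$, this also gives $\gamma\le1$. In both systems,

$$E(x(t))\ge\|x_n(t)\|_{X_1}\ge1-\gamma t\ge1/2.\qquad∎$$

## Appendix C. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* If $g_i(y)>0$, then $\nabla g_i(y)\ne0$ by Assumption 1, and $S_i(y)$ is the projection of $y$ onto a half-space containing $X^*$. Hence, for every $z\in X^*$, both $p=P_{X_i}(x_i)$ and $p=S_i(x_i)$ satisfy

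$$\|p-x_i\|^2+\|p-z\|^2\le\|x_i-z\|^2.$$

Define

$$W_z(t)=\max_i\big(w_i(t)+\|x_i(t)-z\|^2\big),\qquad\underline w(t)=\min_iw_i(t).$$

Every pair in $L_i(t)$ has $\omega+\|z-p\|^2\le W_z(t)$. Lemma 1 at $y=z$ then gives $W_z(t+1)\le W_z(t)$.

Directly from (8) and $\|\nabla g_i\|\le1$,

$$w_i(t+1)\ge w_j(t)+\|x_i(t+1)-x_j(t)\|^2,\qquad j\in N_i(t)\cup\{i\}, \tag{C1}$$

$$w_i(t+1)\ge w_i(t)+\max\{\|x_i(t)\|_{X_i},\ g_i^+(x_i(t))\}^2. \tag{C2}$$

So each $w_i$ is nondecreasing, $W_z-\underline w$ is nonincreasing, and

$$\|x_i(t)-z\|^2\le W_z(t)-\underline w(t). \tag{C3}$$

Sum (C1) along a chain from $j$ to $i$ and apply the Cauchy–Schwarz inequality. This gives

$$\|x_i(t+D)-x_j(t)\|^2\le D\big(w_i(t+D)-w_j(t)\big)\quad\text{for all }i,j. \tag{C4}$$

In particular, $\max_jw_j(t)\le\underline w(t+D)$.

Put $\Delta(t)=\underline w(t+2D)-\underline w(t)$. All the values $w_i(s)$ with $t\le s\le t+D$ lie in an interval of length $\Delta(t)$. By (C4), every $x_j(t)$ is within $\sqrt{D\Delta(t)}$ of $x_1(t+D)$. By (C2), it violates its own constraints by at most $\sqrt{\Delta(t)}$. Therefore

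$$E(x(t))\le2\sqrt{D\Delta(t)}+\sqrt{\Delta(t)}\le3\sqrt{D\Delta(t)}. \tag{C5}$$

Since $\underline w(s)\le W_z(t)$ for all $s\ge t$, telescoping gives

$$\sum_{s\ge t}\Delta(s)\le2D\big(W_z(t)-\underline w(t)\big). \tag{C6}$$

Now (C5) and (C6) at $t=0$ yield (9). The bound for averages follows from the convexity of $E$ and the Cauchy–Schwarz inequality.

By (C3) and (9), the trajectory has a cluster point $(x^*,\dots,x^*)$ with $x^*\in X^*$. Moreover, $\max_iw_i(t)-\underline w(t)\le\Delta(t)\to0$. The nonincreasing quantity $W_{x^*}(t)-\underline w(t)$ thus tends to zero along a subsequence, and hence tends to zero. Convergence follows from (C3). ∎

*Proof of Corollary 1.* For the memoryless rules, set $w_i\equiv0$. In all three cases, define

$$r(t)^2=\min_{y\in X^*}\big(W_y(t)-\underline w(t)\big).$$

This quantity is nonincreasing, and $r(0)\le R$. From time $t$ on, all states stay within $r(t)$ of a minimizing $y$. Hence $\|x_i(t)-x^*\|\le2r(t)$, and it suffices to prove $r(t+T)\le r(t)/2$.

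All states remain in the ball on which (10) holds, so

$$\|x_i(t)-P_{X^*}(x_1(t))\|\le(1+\kappa)E(x(t)).$$

For the memoryless rules, restarting (6) at time $t$ gives

$$r(t+T)\le(1+\kappa)\big(D+\tfrac12\big)\sqrt{2/T}\;r(t)\le r(t)/2.$$

For algorithm (8), inequality (C5) gives

$$r(s)^2\le\Delta(s)+(1+\kappa)^2E(x(s))^2\le10(1+\kappa)^2D\,\Delta(s).$$

Summing over $t\le s<t+T$ and using (C6) with a minimizing point, we obtain

$$T\,r(t+T)^2\le20(1+\kappa)^2D^2\,r(t)^2.$$

The choice of $T$ completes the proof. ∎

## Appendix D. Proof of Theorem 5

Regular polygons give quadratic lower bounds for unconstrained gathering [13]. We combine this symmetry argument with nearly dependent equations.

Choose $\alpha\in(0,\pi/2)$ with $\sin\alpha=2\varepsilon/R\le1/4$, and define the orthonormal vectors

$$\nu=(\cos\alpha,\,0,\,-\sin\alpha),\qquad b=(\sin\alpha,\,0,\,\cos\alpha).$$

Let $Q$ be the rotation by $\pi/D$ about the third axis. Label the agents around the cycle by $k$ modulo $2D$, and set

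$$X_k=\{y:\langle y,Q^k\nu\rangle=0\},\qquad x_k(0)=(0,0,R).$$

Averaging over $k$ gives

$$\frac1{2D}\sum_kQ^k\nu=(0,0,-\sin\alpha), \tag{D1}$$

$$\frac1{2D}\sum_k\langle y,Q^k\nu\rangle^2=\tfrac12(y_1^2+y_2^2)\cos^2\alpha+y_3^2\sin^2\alpha\ge\|y\|^2\sin^2\alpha.$$

Thus $X^*=\{0\}$, and (10) holds with $\kappa=1/\sin\alpha=R/(2\varepsilon)$.

The instance is invariant under $Q$ combined with the relabeling $k\mapsto k+1$. It is also invariant under the reflection $y_2\mapsto-y_2$ combined with $k\mapsto-k$. By induction on $t$, all $w_k(t)$ coincide and $x_k(t)=Q^kv(t)$, where $v(t)$ lies in the plane $y_2=0$.

Let $H$ be the reflection in $X_0$. Put $\beta=\cos(\pi/D)\in[0,1)$ and $Cv=(\beta v_1,0,v_3)$. The projection onto the plane $y_2=0$ commutes with $H$ and maps $Q^{\pm1}v$ to $Cv$. Applying it to the convex-hull condition for agent $0$ gives

$$v(t+1)\in\operatorname{conv}\{v,\ Cv,\ Hv,\ HCv\},\qquad v=v(t). \tag{D2}$$

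Consider the convex set

$$K=\{v:\ v_2=0,\ \|v\|\le R,\ |\langle v,\nu\rangle|\le R\sin\alpha\}.$$

It contains $v(0)$ and is preserved by $H$. It is also preserved by $C$, because $\|Cv\|\le\|v\|$ and

$$\langle Cv,\nu\rangle=\beta\langle v,\nu\rangle-(1-\beta)v_3\sin\alpha.$$

Hence $v(t)\in K$ for all $t$.

On $K$, the identity $v_1=\langle v,b\rangle\sin\alpha+\langle v,\nu\rangle\cos\alpha$ gives $|v_1|\le2R\sin\alpha$. Since $1-\beta\le\pi^2/(2D^2)$,

$$\langle Cv,b\rangle=\langle v,b\rangle-(1-\beta)v_1\sin\alpha\ge\langle v,b\rangle-\frac{\pi^2R\sin^2\alpha}{D^2}.$$

The reflection $H$ does not change $\langle v,b\rangle$. By (D2),

$$\langle v(t),b\rangle\ge R\cos\alpha-\frac{\pi^2Rt\sin^2\alpha}{D^2}.$$

Finally, $v_3=\langle v,b\rangle\cos\alpha-\langle v,\nu\rangle\sin\alpha$. For $t\le D^2R^2/(106\varepsilon^2)$, it follows that

$$v_3(t)\ge R\Big(1-2\sin^2\alpha-\frac{\pi^2t\sin^2\alpha}{D^2}\Big)\ge R\Big(\frac78-\frac{4\pi^2}{106}\Big)>\frac R2.$$

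Throughout this period, every state and every time average of a state has third coordinate greater than $R/2$. Such a point is farther than $R/2$ from $X^*$. By (D1), its distance from some $X_k$ exceeds $(R/2)\sin\alpha=\varepsilon$. ∎
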